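\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\pimin}{\pi_{\min}}

\begin{document}

\begin{center}
{\bf\LARGE Max-Affine Regression: A Short Proof of\\[1mm]
Local Convergence for Alternating Minimization}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In max-affine regression, one observes the maximum of $k$ unknown affine functions in noise. Ghosh, Pananjady, Guntuboyina and Ramchandran showed that for Gaussian covariates, alternating minimization started near the true parameters converges geometrically to within a near-parametric error. We give a short, elementary proof of this theorem. The main step bounds the contribution of the misclassified samples by a convex function, which then needs to be controlled only on a $1/2$-net. Apart from one two-dimensional Gaussian integral, the proof uses only nets, Chernoff bounds and the Sauer--Shelah lemma. It also strengthens the theorem: the condition number drops out of the hypotheses, and logarithmic factors are removed from the initialization radius, the sample size and the final error.
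\end{abstract}

\section{Introduction}

Consider $n$ independent observations from the max-affine model
\begin{align}\label{eq:model}
y_i=\max_{1\le j\le k}\big(\ip{x_i}{\theta_j^*}+b_j^*\big)+\epsilon_i ,
\end{align}
with covariates $x_i\in\R^d$, noise $\epsilon_i$, and unknown parameters $\beta_j^*=(\theta_j^*,b_j^*)\in\R^{d+1}$. The model contains real phase retrieval as a special case, and it is a parametric substitute for convex regression when $d$ is large. A natural way to fit it is the alternating minimization (AM) algorithm of Magnani and Boyd~\cite{MB09}, which assigns each sample to the affine piece that is currently largest there, refits each piece by least squares, and repeats.

The main theorem of Ghosh, Pananjady, Guntuboyina and Ramchandran~\cite[Theorem~1]{GPGR19} states that for Gaussian covariates, AM converges locally at a geometric rate, up to a squared error of order $\sigma^2d/n$ times logarithmic and geometric factors.\footnote{A journal version appeared as~\cite{GPGR22}. All numbering and comparisons here refer to the June 2019 preprint.} Kim and Lee~\cite{KL23} adapted their strategy to gradient methods, and later papers treat gradient methods for sparse models~\cite{KKL24} and for differences of max-affine functions~\cite{KL26}. These works analyze other algorithms, and we are not aware of an earlier short proof for AM.

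The difficulty is that AM reuses its data. The samples misclassified by an iterate lie in thin wedges between true and estimated hyperplanes, and they must be controlled for all nearby iterates at once, although membership in a wedge is discontinuous in the iterate. Three remedies are familiar from phase retrieval. One is a union bound over subsets of the samples; this is how~\cite[Lemma~3]{GPGR19} extends an estimate of Waldspurger~\cite{Wal18}. Another counts the samples in each wedge by a uniform law of large numbers and then bounds all sub-matrices of that size, as in Tan and Vershynin~\cite{TV19} and~\cite[Lemma~5]{GPGR19}. The third replaces the indicator by a Lipschitz surrogate and uses a fine net, as in Zhang et al.~\cite{ZZLC16}. The original proof needs both of the first two.

\paragraph{Contributions}
We use a \emph{convex} surrogate. A convex function that is bounded above at finitely many points obeys the same bound on their convex hull, so a net of constant mesh suffices and there is no discretization error to estimate. The result is a single bound for wedges, free of logarithms (Lemma~\ref{lem:wedge}), which does the work of both of the earlier lemmas. From it we obtain Theorem~\ref{thm:main}, and Corollary~\ref{cor:orig} recovers~\cite[Theorem~1]{GPGR19} with its stated dependence on every parameter.

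No result of~\cite{GPGR19} is used, but the outline of the one-step analysis is theirs. We follow them in splitting the error into misclassification and noise, comparing each estimated cell with the true one, and controlling the noise by counting partitions. For the true cells we use a standard small-ball argument, in the spirit of Koltchinskii and Mendelson~\cite{KM15}. Small-ball arguments were applied to this model in~\cite[Lemma~7]{GPGR19} and sharpened in~\cite{KL23}.

\paragraph{Organization}
Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} states the results and compares the two proofs, and Section~\ref{sec:disc} comments on their scope. The appendix contains the complete proofs.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The Euclidean and operator norms are $\|\cdot\|$ and $\opnorm{\cdot}$, and logarithms are natural. The matrix $\Xi\in\R^{n\times(d+1)}$ has rows $\xi_i=(x_i,1)$. For $S\subseteq[n]$, a subscript $S$ restricts a matrix or vector to the rows in $S$, and $P_S$ is the orthogonal projection onto the range of $\Xi_S$.

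\section{Background and problem formulation}\label{sec:setup}

\subsection{Model and geometric parameters}

The true parameters are fixed. The variables $x_1,\dots,x_n,\epsilon_1,\dots,\epsilon_n$ are independent, with $x_i\sim\mathcal N(0,I_d)$ and $\E e^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all $t\in\R$. Following~\cite{GPGR19}, put
\begin{gather*}
\pimin=\min_{j\in[k]}\Pr\Big\{\ip{\xi_1}{\beta_j^*}=\max_{\ell\in[k]}\ip{\xi_1}{\beta_\ell^*}\Big\},\\
\Delta=\min_{j\ne\ell}\|\theta_j^*-\theta_\ell^*\|^2,
\qquad
\kappa=\max_{j\in[k]}\frac{\max_{\ell\ne j}\|\theta_j^*-\theta_\ell^*\|^2}{\min_{\ell\ne j}\|\theta_j^*-\theta_\ell^*\|^2}.
\end{gather*}
These definitions presuppose $k\ge2$, and as in that paper we assume $\pimin>0$ and $\Delta>0$. Ties among the true pieces then have probability zero, so $\pimin\le1/k$.

\subsection{Methodology}

A tuple $\beta=(\beta_1,\dots,\beta_k)$ partitions $[n]$ into the cells
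\[
S_j(\beta)=\big\{i\in[n]: j\text{ is the smallest maximizer of }\ell\mapsto\ip{\xi_i}{\beta_\ell}\big\}.
\]
One step of AM maps $\beta$ to a tuple $\beta^+$ with
\begin{align}\label{eq:AM}
\beta_j^+\in\operatorname*{argmin}_{u\in\R^{d+1}}\sum_{i\in S_j(\beta)}\big(y_i-\ip{\xi_i}{u}\big)^2,\qquad j\in[k].
\end{align}
The iterates are $\beta^{(t+1)}=(\beta^{(t)})^+$, all computed from the same $n$ samples. Multiplying $\beta^{(0)}$ by a positive scalar changes neither its cells nor any later iterate.

\section{Main results}\label{sec:main}

\subsection{Local geometric convergence of alternating minimization}

\begin{theorem}\label{thm:main}
There are universal constants $C,c_0>0$ with the following property. Suppose that
\begin{align}\label{eq:n}
n\ge C\max\left\{\frac{k(d+\log n)}{\pimin^3},\ \sigma^2\frac{k^3d}{\Delta\pimin^9}\log(n/d)\right\}.
\end{align}
Then, with probability at least $1-n^{-10}$, for every initialization $\beta^{(0)}$ and every $c>0$ such that
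\begin{subequations}
\begin{align}\label{eq:init}
\max_{j\ne\ell}\big\|c\big(\beta_j^{(0)}-\beta_\ell^{(0)}\big)-(\beta_j^*-\beta_\ell^*)\big\|\le c_0\frac{\pimin^3}{k}\sqrt\Delta,
\end{align}
the AM iterates are uniquely defined and satisfy, for all $t\ge1$,
\begin{align}\label{eq:rate}
\sum_{j=1}^k\|\beta_j^{(t)}-\beta_j^*\|^2\le4^{-t}\sum_{j=1}^k\|c\beta_j^{(0)}-\beta_j^*\|^2+C\sigma^2\frac{kd}{\pimin^3n}\log(n/d).
\end{align}
\end{subequations}
\end{theorem}

The proof is in Appendix~\ref{app:main}. One event serves for all initializations, so $\beta^{(0)}$ may depend on the data. Comparing hypotheses, as we do in Appendix~\ref{app:cor}, gives the original theorem.

\begin{corollary}[Theorem 1 of~\cite{GPGR19}]\label{cor:orig}
There are universal constants $c_1,c_2>0$ with the following property. Suppose that
\[
n\ge c_1\max\{d,10\log n\}\max\left\{\frac{k\kappa}{\pimin^3},\frac{\log^2(1/\pimin)}{\pimin^3},\log\frac nd,\frac{\sigma^2k^3}{\Delta\pimin^9}\log\frac{k}{\pimin^3}\log\frac nd\right\}.
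\]
Then, with probability greater than $1-c_2\big(k\exp(-c_1n\pimin^4/\log^2(1/\pimin))+k^2/n^7\big)$, every initialization with
\begin{align}\label{eq:originit}
\min_{c>0}\max_{j\ne\ell}\frac{\|c(\beta_j^{(0)}-\beta_\ell^{(0)})-(\beta_j^*-\beta_\ell^*)\|}{\|\theta_j^*-\theta_\ell^*\|}\le c_2\frac{\pimin^3}{k\kappa}\log^{-3/2}\Big(\frac{k\kappa}{\pimin^3}\Big)
\end{align}
satisfies, for all $t\ge1$ and with $c^*$ the minimizer in~\eqref{eq:originit},
\[
\sum_{j=1}^k\|\beta_j^{(t)}-\beta_j^*\|^2\le\Big(\frac34\Big)^t\sum_{j=1}^k\|c^*\beta_j^{(0)}-\beta_j^*\|^2+c_1\sigma^2\frac{kd}{\pimin^3n}\log(kd)\log\Big(\frac n{kd}\Big).
\]
\end{corollary}

\subsection{Proof ideas and technical challenges}

Write $h_j=\beta_j-\beta_j^*$. A sample can move from the true cell $\ell$ to the estimated cell $j$ only if the perturbation $h_j-h_\ell$ overcomes its margin. Such a sample belongs to $W(\beta_j^*-\beta_\ell^*,\,h_j-h_\ell)$, where the \emph{wedge} $W(v,h)$ is defined by
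\begin{align}\label{eq:wedge}
W(v,h)=\big\{i\in[n]:|\ip{\xi_i}{v}|\le|\ip{\xi_i}{h}|\big\}.
\end{align}
Misclassified samples bias the fit, and losing them can make a cell ill-conditioned. Both effects are governed by $\opnorm{\Xi_{W(v,h)}}$. For unit vectors $u,v$ and $\|h\|\le r$, the key inequality is
\[
\frac1{16}\|\Xi_{W(v,h)}u\|^2\le F\Big(\frac{u+h/r}{4}\Big)+F\Big(\frac{u-h/r}{4}\Big),
\]
where
\begin{align}\label{eq:F}
F(w)=\sum_{i=1}^n\Big(|\ip{\xi_i}{w}|-\frac{|\ip{\xi_i}{v}|}{4r}\Big)_+^2 .
\end{align}
The function $F$ is convex and does not depend on the iterate. At a fixed unit vector $w$, only about $rn$ of its terms are nonzero. A Chernoff bound at $5^{d+1}$ points therefore gives $\opnorm{\Xi_{W(v,h)}}^2=O(rn+d)$ for all such $h$ at once.

On the other side, a slab of width a small multiple of $\pimin$ covers at most half the mass of a true cell. Hence the Gram matrix of that cell has smallest eigenvalue of order at least $n\pimin\cdot\pimin^2$. This dominates the $k-1$ adjacent wedges when $r$ is a small multiple of $\pimin^3/k$, which is the radius in~\eqref{eq:init}. The following table lists what each step replaces.

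\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.17\textwidth}p{0.47\textwidth}p{0.26\textwidth}}
\hline
Step & In~\cite{GPGR19} & Here\\
\hline
Bias & Lemma 3: union bound over subsets in two size regimes, with singular value and $\chi^2$ tails & Convexity of $F$ (Lemma~\ref{lem:wedge})\\
Change of cells & Lemmas 5 and 16: uniform law of large numbers, a further union over subsets, wedge volumes & The same lemma\\
True cells & Lemma 4: truncated Gaussian moments, variance reduction under convex truncation, log-concave and covariance concentration & A binomial count on a net (Lemma~\ref{lem:cell})\\
Noise & Lemma 2: Hanson--Wright inequality and two growth function bounds & One union bound (Lemma~\ref{lem:noise})\\
Iteration & Proposition 1: two recursions with two radii & One inequality, \eqref{eq:step}\\
\hline
\end{tabular}
\end{center}

\section{Discussion}\label{sec:disc}

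The Gaussian distribution enters the estimates only through Lemma~\ref{lem:gauss}, a statement about two-dimensional marginals. The argument therefore applies to any continuous design that satisfies that lemma, possibly with other constants. We have not treated the remaining theorems of~\cite{GPGR19}, which concern general small-ball designs, uniformity over the true parameters, and initialization. We have made no effort to optimize numerical constants, and we do not claim that the powers of $k$ and $\pimin$ in~\eqref{eq:n} and~\eqref{eq:init} are sharp.

\appendix

\begin{center}
{\bf\LARGE Appendix}
\end{center}

The only outside results we use are the textbook facts (F1)--(F3) stated in Appendix~\ref{app:facts}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Take $c_0=10^{-9}$ and $C=10^{25}$, and set
\[
r=c_0\frac{\pimin^3}{k},\qquad \delta=10^6\sigma^2\frac{kd}{\pimin^3n}\log(n/d).
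\]
For a tuple $\beta$, write $h_j=\beta_j-\beta_j^*$ and $h_j^+=\beta_j^+-\beta_j^*$. Let $\mathcal I$ be the set of tuples with $\|h_j-h_\ell\|\le r\sqrt\Delta$ for all $j,\ell$. The theorem follows from a bound on one step.

\begin{proposition}\label{prop:step}
If $n\ge Ck(d+\log n)/\pimin^3$, then the following holds with probability at least $1-n^{-10}$. For every $\beta\in\mathcal I$, the update $\beta^+$ is unique, and there are $\nu_1,\dots,\nu_k\ge0$ with $\sum_j\nu_j\le\delta$ such that
\begin{align}\label{eq:step}
\|h_j^+\|^2\le\frac1{8k}\sum_{\ell=1}^k\|h_j-h_\ell\|^2+\nu_j\qquad\text{for all }j\in[k].
\end{align}
\end{proposition}

To deduce the theorem, work on this event and let $\beta\in\mathcal I$. The second term in~\eqref{eq:n} ensures that $\delta\le r^2\Delta/8$. Thus~\eqref{eq:step} gives $\|h_j^+\|^2\le r^2\Delta/4$ for every $j$, and $\beta^+\in\mathcal I$ by the triangle inequality. Moreover,
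\[
\sum_{j,\ell}\|h_j-h_\ell\|^2=2k\sum_j\|h_j\|^2-2\Big\|\sum_jh_j\Big\|^2,
\]
so summing~\eqref{eq:step} over $j$ gives $\sum_j\|h_j^+\|^2\le\frac14\sum_j\|h_j\|^2+\delta$. Condition~\eqref{eq:init} says that $c\beta^{(0)}\in\mathcal I$, and this tuple produces the same iterates as $\beta^{(0)}$. Induction on $t$ yields~\eqref{eq:rate}, with additive term at most $4\delta/3$. \qed

\subsection{Proof of Proposition~\ref{prop:step}}

We use three lemmas, which are proved below. Recall the wedges~\eqref{eq:wedge}.

\begin{lemma}[Wedges]\label{lem:wedge}
Fix a nonzero $v\in\R^{d+1}$ and any $r,s>0$. With probability at least $1-e^{-s}$,
\[
\opnorm{\Xi_{W(v,h)}}^2\le128\,(24rn+4d+s)\qquad\text{for all }h\text{ with }\|h\|\le r\|v\|.
\]
\end{lemma}

\begin{lemma}[True cells]\label{lem:cell}
Fix a set $K\subseteq\R^d$ of Gaussian measure at least $\alpha>0$, and let $S=\{i:x_i\in K\}$. If $n\ge640d/\alpha^2$, then with probability at least $1-2e^{-n\alpha/32}$,
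\[
\|\Xi_Su\|^2\ge\frac{n\alpha^3}{2500}\|u\|^2\qquad\text{for all }u\in\R^{d+1}.
\]
\end{lemma}

\begin{lemma}[Noise]\label{lem:noise}
If $n\ge3kd$, then with probability at least $1-n^{-12}$,
\[
\sum_{j=1}^k\|P_{S_j(\beta)}\epsilon_{S_j(\beta)}\|^2\le96\,\sigma^2kd\log(n/d)\qquad\text{for all tuples }\beta.
\]
\end{lemma}

Put $\lambda=n\pimin^3/5000$ and $S_j^*=S_j(\beta^*)$. Apply Lemma~\ref{lem:wedge} with $s=12\log n$ to each $v=\beta_j^*-\beta_\ell^*$ with $j<\ell$. Here $\|v\|\ge\sqrt\Delta$, and the resulting bound is at most
\[
\Big(3072c_0+\frac{1536}{C}\Big)\frac{n\pimin^3}{k}\le\frac{\lambda}{16k}.
\]
Apply Lemma~\ref{lem:cell} to each true cell with $\alpha=\pimin$, and apply Lemma~\ref{lem:noise}. Outside an event of probability at most $\big(\binom k2+2k+1\big)n^{-12}\le n^{-10}$, we then have
\begin{subequations}
\begin{align}
\opnorm{\Xi_{W(\beta_j^*-\beta_\ell^*,h)}}^2&\le\lambda/(16k)&&\text{for all }j\ne\ell\text{ and }\|h\|\le r\sqrt\Delta,\label{eq:a}\\
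\|\Xi_{S_j^*}u\|^2&\ge2\lambda\|u\|^2&&\text{for all }j\text{ and }u,\label{eq:b}\\
\textstyle\sum_j\|P_{S_j(\beta)}\epsilon_{S_j(\beta)}\|^2&\le\lambda\delta/2&&\text{for all }\beta.\label{eq:c}
\end{align}
\end{subequations}

The rest of the argument is deterministic. Fix $\beta\in\mathcal I$, and write $S_j=S_j(\beta)$ and $W_{j\ell}=W(\beta_j^*-\beta_\ell^*,h_j-h_\ell)$, so that $W_{j\ell}=W_{\ell j}$. If $i\in S_j\cap S_\ell^*$ with $\ell\ne j$, then $\ip{\xi_i}{\beta_\ell^*}\ge\ip{\xi_i}{\beta_j^*}$ and $\ip{\xi_i}{\beta_j}\ge\ip{\xi_i}{\beta_\ell}$. Equivalently,
\begin{align}\label{eq:flip}
0\le\ip{\xi_i}{\beta_\ell^*-\beta_j^*}\le\ip{\xi_i}{h_j-h_\ell},
\end{align}
and in particular $i\in W_{j\ell}$. Exchanging $j$ and $\ell$ shows that $S_j^*\subseteq S_j\cup\bigcup_{\ell\ne j}W_{j\ell}$. By~\eqref{eq:a} and~\eqref{eq:b},
\begin{align}\label{eq:cond}
\|\Xi_{S_j}u\|^2\ge\|\Xi_{S_j^*}u\|^2-\sum_{\ell\ne j}\|\Xi_{W_{j\ell}}u\|^2\ge\lambda\|u\|^2\qquad\text{for all }u.
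\end{align}
Hence the update~\eqref{eq:AM} is unique.

Next, write $y_{S_j}=\Xi_{S_j}\beta_j^*+g+\epsilon_{S_j}$, where $g_i=\ip{\xi_i}{\beta_\ell^*-\beta_j^*}$ for $i\in S_j\cap S_\ell^*$. By~\eqref{eq:flip} and~\eqref{eq:a},
\[
\|g\|^2\le\sum_{\ell\ne j}\|\Xi_{W_{j\ell}}(h_j-h_\ell)\|^2\le\frac{\lambda}{16k}\sum_{\ell=1}^k\|h_j-h_\ell\|^2 .
\]
The least squares fit satisfies $\Xi_{S_j}h_j^+=P_{S_j}(g+\epsilon_{S_j})$, so~\eqref{eq:cond} gives
\[
\lambda\|h_j^+\|^2\le2\|g\|^2+2\|P_{S_j}\epsilon_{S_j}\|^2 .
\]
This proves~\eqref{eq:step} with $\nu_j=2\|P_{S_j}\epsilon_{S_j}\|^2/\lambda$, and $\sum_j\nu_j\le\delta$ by~\eqref{eq:c}. \qed

\medskip
It remains to prove the lemmas. The first two rest on the following estimate, proved in Section~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
Let $\xi=(x,1)$ with $x\sim\mathcal N(0,I_d)$. For all unit vectors $v,w\in\R^{d+1}$ and all $\rho>0$,
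\[
\Pr\{|\ip{\xi}{v}|\le\rho\}\le6\rho
\qquad\text{and}\qquad
\E\exp\bigg[\frac14\Big(|\ip{\xi}{w}|-\frac{|\ip{\xi}{v}|}{\rho}\Big)_+^2\bigg]\le1+6\rho .
\]
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:wedge}}

By scaling $v$ and $h$ together, assume that $\|v\|=1$. The function $F$ in~\eqref{eq:F} is convex, because $t\mapsto t_+^2$ is convex and nondecreasing. For a fixed unit vector $w$, independence and Lemma~\ref{lem:gauss} with $\rho=4r$ give $\E e^{F(w)/4}\le e^{24rn}$. With $B=4(24rn+4d+s)$, Markov's inequality yields
\[
\Pr\{F(w)>B\}\le e^{-4d-s}.
\]
Take a $1/2$-net of the unit sphere with at most $5^{d+1}\le e^{4d}$ points. With probability at least $1-e^{-s}$, we have $F\le B$ on the net. By convexity and (F1), it follows that $F(w)\le B$ whenever $\|w\|\le1/2$.

Now let $\|h\|\le r$ and $\|u\|=1$. The vectors $w_\pm=(u\pm h/r)/4$ have norm at most $1/2$. Since $\max_\pm|a\pm b|=|a|+|b|$, every $i\in W(v,h)$ satisfies
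\[
\max_\pm|\ip{\xi_i}{w_\pm}|-\frac{|\ip{\xi_i}{v}|}{4r}
=\frac{|\ip{\xi_i}{u}|}{4}+\frac{|\ip{\xi_i}{h}|-|\ip{\xi_i}{v}|}{4r}
\ge\frac{|\ip{\xi_i}{u}|}{4}.
\]
Squaring and summing over these $i$ gives $\|\Xi_{W(v,h)}u\|^2\le16\big(F(w_+)+F(w_-)\big)\le32B$. \qed

\subsubsection{Proof of Lemma~\ref{lem:cell}}

Fix a unit vector $u$. By Lemma~\ref{lem:gauss}, the event $\{x_i\in K,\ |\ip{\xi_i}{u}|>\alpha/12\}$ has probability at least $\alpha/2$. By (F2), except with probability $e^{-n\alpha/16}$, it occurs for at least $n\alpha/4$ indices $i$, in which case
\begin{align}\label{eq:onnet}
\|\Xi_Su\|\ge\sqrt{n\alpha^3}/24 .
\end{align}
Let $\eta=\alpha^{3/2}/3000$. Since $\log(3/\eta)\le10/\alpha$, the unit sphere has an $\eta$-net with at most $(3/\eta)^{2d}\le e^{20d/\alpha}\le e^{n\alpha/32}$ points. Thus~\eqref{eq:onnet} holds on the whole net, except with probability $e^{-n\alpha/32}$.

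For any nonzero $v$ we have $W(v,v)=[n]$. Lemma~\ref{lem:wedge} with $r=1$ and $s=n$ therefore gives $\opnorm{\Xi}^2\le128\cdot26n\le60^2n$, except with probability $e^{-n}$. When both events hold, approximating any unit vector $u$ by a point of the net gives
\[
\|\Xi_Su\|\ge\frac{\sqrt{n\alpha^3}}{24}-60\eta\sqrt n=\Big(\frac1{24}-\frac1{50}\Big)\sqrt{n\alpha^3}\ge\frac{\sqrt{n\alpha^3}}{50},
\]
as required. \qed

\subsubsection{Proof of Lemma~\ref{lem:noise}}

Condition on $\Xi$, and put $p=k(d+1)$, $m=n\binom k2\ge p$ and $L=6kd\log(n/d)$. The partition $(S_j(\beta))_{j\in[k]}$, including its tie-breaking, is determined by which of the $m$ inequalities
\[
\ip{\xi_i}{\beta_j-\beta_\ell}\ge0,\qquad i\in[n],\quad j<\ell,
\]
hold. These are linear in $\beta\in\R^p$. By (F3) and $n\ge3kd$, at most $(em/p)^p\le(n/d)^{2p}$ partitions occur.

For each partition, the sum in the lemma is the squared norm of the projection of $\epsilon$ onto $V=\bigoplus_j\mathrm{range}(\Xi_{S_j})\subseteq\R^n$, a subspace of dimension at most $p$. By (F1), this norm is at most $2\max_w\ip{w}{\epsilon}$, where $w$ ranges over a $1/2$-net of the unit sphere of $V$ with at most $5^p$ points. All these nets together have at most $(n/d)^{3p}\le e^L$ points, and they do not depend on $\epsilon$. By (F2), each point satisfies $\Pr\{\ip{w}{\epsilon}>2\sigma\sqrt L\}\le e^{-2L}$. Hence all the sums are at most $16\sigma^2L$, except with probability $e^{-L}$. Finally, $t\mapsto t\log(n/t)$ increases on $[1,n/e]$, so $L\ge6k\log n\ge12\log n$. \qed

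\subsubsection{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

The joint law of $\ip{\xi}{v}$ and $\ip{\xi}{w}$ depends only on the last coordinates of $v$ and $w$ and on the Gram matrix of their components in $\R^d$. We may therefore take $d=2$. Write $\xi=R\omega$ with $R=\|\xi\|\ge1$. The map $x\mapsto\omega$ is the central projection of the plane onto the upper unit hemisphere in $\R^3$, and $dx=R^3\,d\omega$ for surface measure $d\omega$.

Let $A$ be the part of this hemisphere where $|\ip{\omega}{v}|\le\rho$. The corresponding band on the full sphere has area $4\pi\min\{\rho,1\}$ and is symmetric under $\omega\mapsto-\omega$, so $A$ has area at most $2\pi\rho$. The density of $x$ is $e^{-(R^2-1)/2}/(2\pi)$, and $R^3e^{-R^2/4}\le(6/e)^{3/2}$. Therefore
\[
\E\big[e^{R^2/4}\,\mathbf 1\{\omega\in A\}\big]=\frac{\sqrt e}{2\pi}\int_AR^3e^{-R^2/4}\,d\omega\le\frac{6^{3/2}}{e}\rho\le6\rho .
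\]
The first claim follows because $|\ip{\xi}{v}|\le\rho$ implies $\omega\in A$. For the second, $|\ip{\xi}{w}|\le R$ shows that the positive part in the lemma is at most $R$, and that it vanishes unless $\omega\in A$. \qed

\section{Proof of Corollary~\ref{cor:orig}}\label{app:cor}

Take $c_1=3C$ and $c_2=c_0/2$. Since $\kappa\ge1$ and $\log(k/\pimin^3)\ge\log16>1$, the sample size in the corollary satisfies~\eqref{eq:n}. Also $n\ge c_1\ge1/c_2$, so $n^{-10}<c_2k^2/n^7$.

Let $j_0$ belong to a pair that attains $\Delta$. By the definition of $\kappa$, every $\theta_j^*$ lies within $\sqrt{\kappa\Delta}$ of $\theta_{j_0}^*$. Hence $\|\theta_j^*-\theta_\ell^*\|\le2\sqrt{\kappa\Delta}\le2\kappa\sqrt\Delta$ for all $j,\ell$, and~\eqref{eq:originit} implies~\eqref{eq:init} with $c=c^*$.

Finally, $n\ge kd/\pimin^3\ge k^2d$ and $kd\ge2$ give
\[
\log(n/d)\le2\log\Big(\frac n{kd}\Big)\le3\log(kd)\log\Big(\frac n{kd}\Big).
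\]
Thus~\eqref{eq:rate} implies the stated error bound. \qed

\section{Background used in the proof of Theorem~\ref{thm:main}}\label{app:facts}

\begin{itemize}
\item[(F1)] \emph{Nets}~\cite[Section~4.2]{Ver18}. For $\eta>0$, the unit sphere of $\R^p$ contains an $\eta$-net with at most $(1+2/\eta)^p$ points. If $\mathcal M$ is a $1/2$-net, then $\max_{w\in\mathcal M}\ip{w}{z}\ge\|z\|/2$ for every $z$, as one sees by choosing $w$ within $1/2$ of $z/\|z\|$. By the separating hyperplane theorem, the convex hull of $\mathcal M$ therefore contains the ball of radius $1/2$ about the origin.

\item[(F2)] \emph{Chernoff bounds}~\cite[Chapter~2]{Ver18}. A binomial variable with mean $\mu$ is smaller than $\mu/2$ with probability at most $e^{-\mu/8}$. For a fixed unit vector $w\in\R^n$ and $t>0$, noise as in Section~\ref{sec:setup} satisfies $\Pr\{\ip{w}{\epsilon}>\sigma t\}\le e^{-t^2/2}$.

\item[(F3)] \emph{The Sauer--Shelah lemma for halfspaces}~\cite[Chapter~3]{MRT18}. If $a_1,\dots,a_m\in\R^p$ and $m\ge p$, then the vector $\big(\mathbf 1\{\ip{a_i}{\beta}\ge0\}\big)_{i\in[m]}$ takes at most $(em/p)^p$ values as $\beta$ ranges over $\R^p$.
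\end{itemize}

\end{document}
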